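# Fixed-Rank Optimality Guarantees using a Single Spare Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares problems with a rank constraint are often solved by factorising the unknown matrix. Valtonen Örnhag, Olsson and Heyden give the factors surplus columns and penalise their use. Their main theorem states that, under a restricted isometry property, a gap between two singular values certifies that a local minimiser is globally optimal.

Their argument passes from the factors to a non-smooth matrix problem, and then draws on growth estimates for its subdifferential.

This paper gives a direct proof, which consists of perturbing the factors in two ways and completing a square. Beyond elementary linear algebra and calculus, it uses only the Eckart–Young theorem. One inequality yields both the main theorem and the stationarity theorem on which it was built. A single spare column is enough, and the factor $1-2\delta$ in the gap condition improves to $1-\delta$, which is best possible.

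## 1 Introduction

Truncating the singular value decomposition (SVD) of a matrix $W$ gives its best approximation of a prescribed rank. In particular,

$$\|X-W\|_F^2\ \ge\ \sum_{i>r}\sigma_i(W)^2\qquad\text{whenever }\operatorname{rank}(X)\le r. \tag{1}$$

This is the theorem of Eckart and Young [4]. Singular values are listed in decreasing order throughout, and the list is continued by zeros.

No such formula is available when the matrix is observed through a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$. Given $b\in\mathbb R^p$ and $1\le r\le\min(m,n)$, the problem is then

$$\min_{\operatorname{rank}(X)\le r} f(X),\qquad f(X)=\|\mathcal A(X)-b\|^2. \tag{2}$$

Valtonen Örnhag *et al.* [13] write $X=BC^T$, with more than $r$ columns in each factor, and replace the constraint by a regulariser. Their Theorem 2 shows that suitable local minimisers are stationary for a relaxation of (2). Their main result, Theorem 3, gives a condition under which these points solve (2). We will see that both statements follow quickly from (1).

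## 2 Related Work

Larsson and Olsson [7] computed the convex envelope on which the regulariser is based. Olsson *et al.* [9] introduced the gap condition with the factor $1-2\delta$, and showed that it excludes other low-rank stationary points of the relaxation. They determine a subdifferential using the theorems of Danskin and von Neumann, and prove a growth estimate for vectors. This is transferred to matrices by reducing an optimisation over orthogonal matrices to one over permutations. Carlsson *et al.* [3] develop this transfer using doubly substochastic matrices, and observe that only the lower isometry bound is needed. A generalisation, again with $1-2\delta$, is given in [10].

Valtonen Örnhag *et al.* [13] lift the results of [9] to the factors. As in their earlier work [12], they use $2k$ columns, $k>r$, in order to parameterise line segments between low-rank matrices. (This description follows their main text; I have not seen the supplementary material.) The proof below needs no subdifferentials, no transfer from vectors to matrices and no factorisation of line segments. Nor does it use the differentiability of the regulariser, which is Theorem 1 of [13].

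Its ingredients have precedents. Testing a local minimiser by filling in a zero column is standard for convex regularisers, see Bach [1] and Haeffele and Vidal [6]. The relations (10) and (11) below are the fixed-point conditions for projected gradient descent, as stated by Ha *et al.* [5]. They derive such conditions for unregularised factors, which here gives (11) with an extra factor $1+\delta$. That could also be made into a proof of Theorem 3, though not of Theorem 2. It would need a Hessian computation, the upper isometry bound and a further comparison of singular values.

For matrices of rank at most $r$, inequality (13) is a form of the local concavity bound of Barber and Ha [2]. Li and Luo [8] show, for strongly convex objectives, that a fixed point with a long enough step is a global minimiser. Zhang [14, Lemma 3.2] completes a square and applies (1) to orthogonal blocks, in a setting where the unconstrained minimiser has low rank.

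The contributions of this paper are:

- A short, self-contained proof of Theorems 2 and 3 of [13], from one inequality,
- Weaker hypotheses in both theorems,
- An example showing that the resulting gap condition is sharp.

## 3 Fixed-Rank Regularisers

This section recalls the definitions from [13], with $r$ in place of $r_0$, and proves the one estimate that we need.

### 3.1 The Matrix Regulariser

The relaxation of (2) is $\mathcal N(X)=\mathcal R(X)+f(X)$, where

$$\mathcal R(X)=\max_W\Big(\sum_{i>r}\sigma_i(W)^2-\|X-W\|_F^2\Big). \tag{3}$$

If $\operatorname{rank}(X)\le r$, then (1) and the choice $W=X$ show that $\mathcal R(X)=0$. The function $\mathcal R(X)+\|X\|_F^2=\max_W\big(2\langle X,W\rangle-\sum_{i\le r}\sigma_i(W)^2\big)$ is finite and convex, so $\mathcal N$ has one-sided derivatives in all directions.

### 3.2 The Bilinear Regulariser

Let $B\in\mathbb R^{m\times K}$ and $C\in\mathbb R^{n\times K}$ have columns $B_i$ and $C_i$, where $K>r$. The *pseudo-singular values* $\gamma_1\ge\dots\ge\gamma_K$ are the numbers $\frac12(\|B_i\|^2+\|C_i\|^2)$, sorted. The bilinear objective is $\mathcal F(B,C)=\tilde{\mathcal R}(B,C)+f(BC^T)$, where

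$$\tilde{\mathcal R}(B,C)=\max_{z_1\ge\dots\ge z_K\ge0}\Big(\sum_{i>r}z_i^2-\sum_{i}(z_i-\gamma_i)^2\Big). \tag{4}$$

### 3.3 The Cost of One Extra Column

**Lemma 1.** *If $\gamma_i=0$ for all $i>r+1$, then $0\le\tilde{\mathcal R}(B,C)\le2\gamma_r\gamma_{r+1}$.*

*Proof.* For the lower bound, take $z=\gamma$. For the upper bound, note that the terms of (4) with $i>r+1$ cancel, and those with $i<r$ are non-positive. Since $z_{r+1}\le z_r$, the remaining terms add up to at most

$$-(z_r-\gamma_r)^2+2z_r\gamma_{r+1}-\gamma_{r+1}^2=2\gamma_r\gamma_{r+1}-(z_r-\gamma_r-\gamma_{r+1})^2.\qquad\square$$

## 4 Optimality Conditions

The two theorems are numbered as in [13].

**Theorem 2.** *Let $\bar X=U\Sigma V^T$ be an SVD of a matrix of rank at most $r$, with $\Sigma$ of size $r\times r$. Let $\bar B=[\,U\sqrt\Sigma\ \ 0\,]$ and $\bar C=[\,V\sqrt\Sigma\ \ 0\,]$ have $K>r$ columns. If $(\bar B,\bar C)$ is a local minimiser of $\mathcal F$, then $\mathcal N'_D(\bar X)\ge0$ for every direction $D\in\mathbb R^{m\times n}$.*

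The statement in [13] is the case of exactly $r$ non-zero columns, $K=2k$ with $k>r$, and $\operatorname{rank}(\bar X+D)\le k$. Its further hypothesis $\mathcal R(\bar X)=\tilde{\mathcal R}(\bar B,\bar C)$ always holds, as both sides are zero.

For global optimality we use the lower half of the restricted isometry property (RIP) [11]. For some $\delta=\delta_{2r}\in[0,1)$, it reads

$$\|\mathcal A(D)\|^2\ge(1-\delta)\|D\|_F^2\qquad\text{whenever }\operatorname{rank}(D)\le2r. \tag{5}$$

**Theorem 3.** *Let $(\bar B,\bar C)$ be a local minimiser as in Theorem 2, assume (5), and put $Z=(I-\mathcal A^*\mathcal A)\bar X+\mathcal A^*b$. If*

$$\sigma_{r+1}(Z)\le(1-\delta)\,\sigma_r(Z), \tag{6}$$

*then $\bar X$ solves (2). It is the only solution if (6) is strict. If moreover*

$$\sigma_{r+1}(Z)<(1-2\delta)\,\sigma_r(Z), \tag{7}$$

*then every local minimiser of the form in Theorem 2 has product $\bar X$.*

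The statement in [13] is that $\bar X$ solves (2) under (7). It is contained in the first assertion, since (7) implies (6).

### 4.1 One Inequality

Both theorems follow from the next proposition, which assumes nothing about $\mathcal A$ beyond linearity.

**Proposition 4.** *Let $(\bar B,\bar C)$ be a local minimiser as in Theorem 2, define $Z$ as above, and let $c>0$ satisfy $\sigma_{r+1}(Z)\le c\,\sigma_r(Z)$. Then, for every matrix $X=\bar X+D$,*

$$c\,\mathcal R(X)+f(X)-f(\bar X)\ \ge\ \|\mathcal A(D)\|^2-c\,\|D\|_F^2. \tag{8}$$

*Proof.* Put $G=\mathcal A^*(b-\mathcal A(\bar X))$, so that $Z=\bar X+G$ and

$$f(\bar X+D)-f(\bar X)=\|\mathcal A(D)\|^2-2\langle G,D\rangle. \tag{9}$$

By Lemma 1, $\tilde{\mathcal R}$ vanishes when only the first $r$ columns are in use, and in particular at $(\bar B,\bar C)$. Let $t>0$ be small.

*Step 1: move the columns in use.* Replace $\bar B$ by $(I+tG\bar X^T)\bar B$. Zero columns remain zero, so $\tilde{\mathcal R}$ remains zero. By (9), $\mathcal F$ changes by $-2t\|G\bar X^T\|_F^2+O(t^2)$. Likewise, replacing $\bar C$ by $(I+tG^T\bar X)\bar C$ changes $\mathcal F$ by $-2t\|G^T\bar X\|_F^2+O(t^2)$. Local minimality gives

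$$G\bar X^T=0,\qquad G^T\bar X=0. \tag{10}$$

*Step 2: fill a spare column.* Choose unit vectors $u,v$ with $u^TGv=\sigma_1(G)$, and put $\sqrt t\,u$ and $\sqrt t\,v$ in column $r+1$ of $\bar B$ and $\bar C$. The product becomes $\bar X+tuv^T$. The pseudo-singular values become $\sigma_1(\bar X),\dots,\sigma_r(\bar X)$, $t$ and zeros, so $\gamma_r\gamma_{r+1}=t\sigma_r(\bar X)$. (If $\sigma_r(\bar X)=0$, both sides vanish.) By Lemma 1 and (9), the change in $\mathcal F$ is at most $2t\sigma_r(\bar X)-2t\sigma_1(G)+O(t^2)$. Hence

$$\sigma_1(G)\le\sigma_r(\bar X). \tag{11}$$

*Step 3: complete the square.* By (10), $\bar X$ and $G$ have orthogonal row spaces and orthogonal column spaces. The non-zero singular values of $\bar X+sG$, for any $s>0$, are therefore those of $\bar X$ together with those of $sG$. For $s=1$, (11) gives

$$\sigma_r(Z)=\sigma_r(\bar X),\qquad\sigma_{r+1}(Z)=\sigma_1(G). \tag{12}$$

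The hypothesis on $c$ thus says that $\sigma_1(G/c)\le\sigma_r(\bar X)$. So the singular values of $W=\bar X+G/c$ after the first $r$ are those of $G/c$. Inserting this $W$ in (3) gives

$$\mathcal R(X)\ \ge\ \|G/c\|_F^2-\|D-G/c\|_F^2=\frac2c\langle G,D\rangle-\|D\|_F^2. \tag{13}$$

Multiply by $c$ and add (9). $\square$

### 4.2 Proofs of the Theorems

*Proof of Theorem 2.* The value $c=1$ is always allowed in (8). Since $\mathcal R(\bar X)=0$, it gives $\mathcal N(\bar X+tD)-\mathcal N(\bar X)\ge-t^2\|D\|_F^2$. Divide by $t$ and let $t\downarrow0$. $\square$

*Proof of Theorem 3.* If $\operatorname{rank}(X)\le r$, then $\mathcal R(X)=0$ and $\operatorname{rank}(X-\bar X)\le2r$. By (8) and (5),

$$f(X)-f(\bar X)\ \ge\ (1-\delta-c)\,\|X-\bar X\|_F^2. \tag{14}$$

Under (6) we may take $c=1-\delta$, so $\bar X$ solves (2). If (6) is strict we may take $c<1-\delta$, so there is no other solution.

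Under (7) we may take $c<1-2\delta$. Let $X$ be the product of a second local minimiser of the stated form. Applying (14) at that minimiser, with $c=1$, gives $f(\bar X)-f(X)\ge-\delta\|X-\bar X\|_F^2$. Adding this to (14) gives $0\ge(1-2\delta-c)\|X-\bar X\|_F^2$, so $X=\bar X$. $\square$

## 5 Why $1-\delta$?

A $2\times2$ example shows that no larger factor is possible in (6). It plays no part in the proofs above. Let $r=1$ and $0<\delta<1$, put $\alpha=1-\delta$, and fix any $c$ with $\alpha<c<1$. Take

$$\mathcal A(X)=(\sqrt\alpha\,x_{11},\ x_{12},\ x_{21},\ \sqrt\alpha\,x_{22}),\qquad b=(\sqrt\alpha,\ 0,\ 0,\ c/\sqrt\alpha).$$

This operator satisfies the two-sided RIP with constant $\delta$. At $\bar X=\operatorname{diag}(1,0)$ we have $G=\operatorname{diag}(0,c)$ and $Z=\operatorname{diag}(1,c)$, so $\sigma_2(Z)=c\,\sigma_1(Z)$. The matrix $\bar X$ does not solve (2), because

$$f(\operatorname{diag}(0,c/\alpha))=\alpha<c^2/\alpha=f(\bar X).$$

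Nevertheless, $\bar B=\bar C=[\,e_1\ \ 0\,]$ is a local minimiser of $\mathcal F$ for every $K\ge2$. To see this, let $(B,C)$ be close to it, and put $Y=B_1C_1^T$, $G_Y=\mathcal A^*(b-\mathcal A(Y))$ and $\tau=\sum_{i>1}\gamma_i$. Choosing all $z_i=\gamma_1$ in (4) gives $\tilde{\mathcal R}(B,C)\ge(2\gamma_1-\tau)\tau$. Convexity of $f$ gives

$$f(BC^T)\ge f(Y)-2\sum_{i>1}B_i^TG_YC_i\ge f(Y)-2\sigma_1(G_Y)\,\tau.$$

The number $2\gamma_1-\tau-2\sigma_1(G_Y)$ is close to $2-2c>0$, so $\mathcal F(B,C)\ge f(Y)$. Finally, $Y$ has rank one and $y_{11}>c$, so $y_{22}=y_{12}y_{21}/y_{11}$. By (9),

$$f(Y)-f(\bar X)\ \ge\ y_{12}^2+y_{21}^2-\frac{2c}{y_{11}}\,y_{12}y_{21}\ \ge\ 0.$$

Thus $\mathcal F(B,C)\ge f(\bar X)=\mathcal F(\bar B,\bar C)$.

## 6 Conclusions

The optimality guarantees of [13] rest on two properties of the bilinear regulariser: $r$ columns are free, and one further column costs at most $2\gamma_r\gamma_{r+1}$. At a local minimiser, these identify the singular values of $Z$. A single test matrix in the definition of $\mathcal R$ then gives stationarity, global optimality and uniqueness. The proof also accounts for the constants. Global optimality holds up to the sharp factor $1-\delta$, and $1-2\delta$ appears when the same inequality is applied at two local minimisers.

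## References

[1] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[2] R. F. Barber and W. Ha. Gradient descent with nonconvex constraints: local concavity determines convergence. arXiv:1703.07755, 2017.

[3] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363, 2019.

[4] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

[5] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. arXiv:1812.00404, 2018.

[6] B. D. Haeffele and R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. arXiv:1708.07850, 2017.

[7] V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 120(2):194–214, 2016.

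[8] X. Li and Z. Luo. Normal cones intersection rule and optimality analysis for low-rank matrix optimization with affine manifolds. arXiv:2202.08464, 2022.

[9] C. Olsson, M. Carlsson, and E. Bylow. A non-convex relaxation for fixed-rank approximation. In *IEEE International Conference on Computer Vision Workshops (ICCVW)*, pages 1809–1817, 2017.

[10] C. Olsson, D. Gerosa, and M. Carlsson. Relaxations for non-separable cardinality/rank penalties. arXiv:2107.04349, 2021.

[11] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

[12] M. Valtonen Örnhag, C. Olsson, and A. Heyden. Bilinear parameterization for differentiable rank-regularization. arXiv:1811.11088, 2018.

[13] M. Valtonen Örnhag, C. Olsson, and A. Heyden. Differentiable fixed-rank regularisation using bilinear parameterisation. In *British Machine Vision Conference (BMVC)*, 2019.

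[14] T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, revised version.
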